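# Offline Reinforcement Learning via Extrapolated Weighted f-Divergence: A 1/N Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted f-divergence regularization pulls the visitation distribution of an offline policy toward a reweighted dataset distribution. Suppose only the density ratio and the multiplier solving the regularized problem are realizable. The learned policy is then known to match the return of the regularized optimal policy up to a sampling error of $\tilde O(N^{-1/4})$. We reduce this error to $\tilde O(1/N)$. Since the return is not stationary at the regularized optimum, accurate estimation alone does not give this rate. We move the estimated ratio away from the weight by a step of length about $N^{-1/2}$, and show that the return gained cancels the first-order effect of the estimation error. For smooth $f$, two conditions are needed. The reweighted data must satisfy the Bellman flow equations, which is automatic after one update of the weight. The ratio must also stay above a positive multiple of the weight, which is automatic for the KL, relaxed $\chi^2$, Hellinger and reverse KL divergences. We prove that $1/N$ is optimal, and that no algorithm beats $N^{-1/2}$ if either condition is dropped.

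## 1 Introduction

An offline reinforcement learning (RL) agent must choose a policy from logged transitions, and cannot check what that policy does outside the log. Stationary distribution correction estimation (DICE) limits this risk by penalizing an $f$-divergence between the policy's visitation distribution and the data distribution (Nachum et al., 2019; Lee et al., 2021). It admits guarantees without Bellman completeness or coverage of every policy (Zhan et al., 2022).

The paper *Offline Reinforcement Learning via Weighted f-Divergence* (Anonymous; WfD below) adds a weight $k(s,a)$ to the penalty and trains it toward the current density ratio. Its main theorem compares the learned policy with the regularized optimal policy $\pi^*_{\alpha,k}$:
$$J(\pi^*_{\alpha,k})-J(\hat\pi)\le\frac{1}{1-\gamma}\,\mathbb E_{s\sim d^{\pi^*_{\alpha,k}}}\|\pi^*_{\alpha,k}(\cdot|s)-\hat\pi(\cdot|s)\|_1=\tilde O(N^{-1/4}).$$
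The left side is called the sampling error.

Any argument that passes through the distance between the two policies stops at $N^{-1/2}$, the rate for estimating a single mean. The sampling error, however, is a signed quantity. If the learner knows a feasible direction in which the return increases, it can err in that direction on purpose.

We show that the weight supplies such a direction, and that the slope along it controls the variance governing the estimation error. This yields one stationary policy that is within $\tilde O(N^{-1/2})$ of $\pi^*_{\alpha,k}$ and has sampling error $\tilde O(1/N)$ (Theorem 2). The weight may be fixed, or it may be an unknown iterate of the WfD update that is estimated from the same data. Lower bounds show that the rate is optimal and that neither of our two structural conditions can be removed (Theorem 3).

## 2 Preliminaries

**Markov decision process** Let $\langle S,A,T,R,\mu_0,\gamma\rangle$ be a discounted MDP with finite, arbitrarily large $S$ and $A$. Rewards lie in $[0,1]$ and have mean $R(s,a)$. Write $H=1/(1-\gamma)$, let $d^\pi$ be the normalized discounted visitation distribution, and let $J(\pi)=\mathbb E_{d^\pi}[R]$.

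The data are $N\ge16$ independent tuples $(s_0,s,a,r,s')$ with $s_0\sim\mu_0$, $(s,a)\sim d^D$ and $s'\sim T(s,a)$. We use $\mathbb E$, $\hat{\mathbb E}$ and $\|\cdot\|$ for the mean, empirical mean and $L^2$ norm over such a tuple. As in the theorem of Zhan et al. (2022) that WfD adapts, the behavior policy $\pi_D(a|s)=d^D(a|s)$ is known. A ratio $w$ induces the policy $\pi_w(a|s)\propto\pi_D(a|s)w(s,a)$.

**Linear programming form** Call $w\ge0$ *flow-consistent* if
$$\mathbb E\big[(1-\gamma)v(s_0)+w(s,a)(\gamma v(s')-v(s))\big]=0\quad\text{for all }v:S\to\mathbb R.\tag{1}$$
These are the Bellman flow equations, and they hold exactly when $w\,d^D=d^{\pi_w}$. Put $e_\nu(s,a)=R(s,a)+\gamma\sum_{s'}T(s'|s,a)\nu(s')-\nu(s)$. Telescoping gives, for every $\pi$ and $\nu$,
$$J(\pi)=(1-\gamma)\mathbb E[\nu(s_0)]+\mathbb E_{d^\pi}[e_\nu].\tag{2}$$

**Weighted objective** Let $f$ be strictly convex with $f(1)=f'(1)=0$. For $\alpha>0$ and a weight $k>0$, WfD maximizes $\mathbb E[wR]-\alpha\mathbb E[kf(w/k)]$ over flow-consistent $w$. The Lagrangian is
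$$L_{\alpha,k}(w,\nu)=(1-\gamma)\mathbb E[\nu(s_0)]+\mathbb E\big[w\,e_\nu-\alpha kf(w/k)\big].$$
If $(w^*,\nu^*)$ is a saddle point, then $w^*$ is flow-consistent and $\pi^*_{\alpha,k}=\pi_{w^*}$.

## 3 DICE via Extrapolation

### 3.1 Reinforcement learning with a flow-consistent weight

We treat fixed and updated weights together. Let $k_1>0$ be known. For $j=1,\dots,m$, let $(w_j,\nu_j)$ be a saddle point of $L_{\alpha,k_j}$, and set $k_{j+1}=w_j$. The target is $\pi^*_{\alpha,k}$ for $k=k_m$. The fixed-weight setting of WfD's Theorem 2 is $m=1$.

**Assumption 1** (Realizability and boundedness). For $j\le m$, we have $w_j\in\mathcal W$, $\nu_j\in\mathcal V$ and $w_j\le Bk_j$. Both classes have pseudo-dimension at most $\mathsf D$. Members of $\mathcal W$ take values in $[0,B]$, and members of $\mathcal V$ in $[-B_\nu,B_\nu]$. Here $\mathsf D,B\ge1$ and $B_\nu\ge\max(1,\alpha)$.

A bound on $w_j/k_j$ follows from WfD's assumptions that $w$ is bounded above and $k$ is bounded below.

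**Assumption 2** (Floor and curvature). For known $\eta\in(0,1)$ and $\kappa\ge1$, we have $w_j\ge\eta k_j$ for $j\le m$. On $[\eta,B]$, $f$ is $C^2$ and
$$\frac1{\kappa x}\le f''(x)\le\kappa\min\Big\{\frac1{x^2},\ \frac{1+|f'(x)|}{x}\Big\}.\tag{3}$$

Every $C^2$ function with $f''>0$ satisfies (3) for some $\kappa$. Since $w_j$ is positive and flow-consistent, no policy $\pi_w$ leaves the support of $d^D$, and we work on that support. Maximizing the Lagrangian pointwise gives
$$e_{\nu_j}=\alpha f'(w_j/k_j),\qquad |e_{\nu_j}|\le3B_\nu.\tag{4}$$

If $f'(0+)=-\infty$, the pointwise maximizer is always positive, so (4) holds and supplies the floor. In particular, Assumption 2 follows from Assumption 1, with $\kappa=B^2$, for these divergences:

| Divergence | $f'(x)$ | Floor $\eta$ |
|---|---|---|
| Reverse KL | $1-1/x$ | $(1+3B_\nu/\alpha)^{-1}$ |
| Hellinger | $2(1-x^{-1/2})$ | $(1+3B_\nu/(2\alpha))^{-2}$ |
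| KL | $\log x$ | $e^{-3B_\nu/\alpha}$ |
| Relaxed $\chi^2$ (WfD's choice for continuous control) | $\log x$ if $x<1$, else $x-1$ | $e^{-3B_\nu/\alpha}$ |

When $f'(0)$ is finite, as for the ordinary $\chi^2$-divergence and in WfD's Assumption 4, the floor is an additional hypothesis.

The constant weight $k\equiv1$ is flow-consistent whenever $d^D$ is the visitation distribution of a policy. The weight $k_m$ is always flow-consistent for $m\ge2$. Such weights give an ascent direction.

**Lemma 1** (Gain from extrapolation). *Let $k=k_m$ be flow-consistent. Put $w^*=w_m$, $e=e_{\nu_m}$ and $\Gamma=\mathbb E[(w^*-k)f'(w^*/k)]\ge0$. For $0\le t\le\eta/2$, the ratio $w^{(t)}=w^*+t(w^*-k)$ is flow-consistent, lies between $w^*/2$ and $3w^*/2$, and satisfies*
$$J(\pi_{w^{(t)}})=J(\pi^*_{\alpha,k})+t\alpha\Gamma,\qquad \mathbb E[w^{(t)}e^2]\le\tfrac32\kappa\alpha^2\Gamma.$$
*(Proof in Appendix A.)*

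The same $\Gamma$ sets the gain and bounds the second moment of $e$. Thus, when there is little to gain, the return is also insensitive to estimation error.

**Illustrative example** Take a two-armed bandit with uniform data, $k\equiv1$, the $\chi^2$-divergence and a small reward gap $\Delta$. The regularized policy plays the better arm with probability $\frac12+\frac{\Delta}{4\alpha}$. Plugging in an estimate $\Delta+\xi$ gives sampling error $-\Delta\xi/(4\alpha)$, which is linear in $\xi$. Multiplying the estimated tilt by $1+t$ gives instead
$$-\frac{t\Delta^2+(1+t)\Delta\xi}{4\alpha}\le\frac{(1+t)^2\xi^2}{16\alpha t}.$$
This bound is quadratic in $\xi$, uniformly in $\Delta$.

### 3.2 DICE via variance-sensitive tests

We first need a sufficiently accurate ratio. For a large absolute constant $c_0$, set
$$\epsilon^2=\frac{c_0}{N}\Big(\mathsf D\log\frac{Nm\kappa BB_\nu}{\alpha}+\log\frac1\delta\Big).$$
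Start with $\mathcal C_0=\{k_1\}$. A *candidate* in round $j$ is a triple $(k,w,\nu)\in\mathcal C_{j-1}\times\mathcal W\times\mathcal V$ with $\eta\le w/k\le B$ and $\alpha|f'(w/k)|\le3B_\nu$. Its residual is
$$\psi=r+\gamma\nu(s')-\nu(s)-\alpha f'\big(w(s,a)/k(s,a)\big).$$
For a challenger $(w',\nu')\in\mathcal W\times\mathcal V$, put $v=\nu-\nu'$ and define
$$Z_1=(w-w')\psi,\qquad Z_2=\frac{\min(w,w')\,v(s)\,\psi}{2B_\nu},\qquad Z_3=(1-\gamma)v(s_0)+w\,(\gamma v(s')-v(s)).$$
Each statistic is bounded in absolute value by $b=6BB_\nu$. The candidate *passes* if, for every challenger and $i=1,2,3$,
$$|\hat{\mathbb E}Z_i|\le\epsilon(\hat{\mathbb E}Z_i^2)^{1/2}+b\epsilon^2.\tag{5}$$
Let $\mathcal C_j$ consist of the ratios $w$ of the passing candidates. The statistics are affine in the sampled temporal difference, so stochastic transitions cause no double-sampling bias.

**Policy extraction** For a large absolute constant $c_1\ge100$, define
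$$\rho_j=c_1(15\kappa^2B)^{j-1}\,\frac{\kappa^4BB_\nu^2H^2\epsilon^2}{\alpha^2},\qquad \ell=22\kappa H\sqrt{\rho_m}.$$
Take any passing candidate $(\hat k,\hat w,\hat\nu)$ from round $m$. With the convention $\ell/0=\infty$, output
$$\hat\pi=\pi_{\tilde w},\qquad \tilde w=\hat w+t(\hat w-\hat k),\qquad t=\min\Big\{\frac\eta2,\ \frac{\ell}{\hat{\mathbb E}(\hat w-\hat k)_+}\Big\}.\tag{6}$$

### 3.3 Analysis of the suboptimality

Following WfD, we split $J(\pi^*)-J(\hat\pi)$ into the regularization loss $J(\pi^*)-J(\pi^*_{\alpha,k})$ and the sampling error.

**Regularization loss** This term does not depend on the estimator. We do not change it, and WfD's bound by the weighted divergence of $d^{\pi^*}$ can be added to the result below.

**Sampling error** We measure estimation error by the symmetrized KL divergence $\mathcal I(w,w')=\mathbb E[(w-w')\log(w/w')]$.

**Theorem 1** (Statistical error). *Under Assumptions 1 and 2, with probability at least $1-\delta$ the following holds for every $j\le m$. The triple $(k_j,w_j,\nu_j)$ passes in round $j$, and every $w\in\mathcal C_j$ satisfies $\mathcal I(w,w_j)\le\rho_j$. (Proof in Appendix B.)*

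Combining this with Lemma 1 gives the main result.

**Theorem 2** (Sampling error). *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$.*

*(a) If $k=k_m$ is flow-consistent, the policy (6) satisfies both*
$$J(\pi^*_{\alpha,k})-J(\hat\pi)\le\frac{320\,\kappa H^2\alpha\,\rho_m}{\eta}=\tilde O\Big(\frac{\mathsf D+\log(1/\delta)}{\alpha\,\eta\,N}\Big)\tag{7}$$
*and*
$$\mathbb E_{s\sim d^{\pi^*_{\alpha,k}}}\|\pi^*_{\alpha,k}(\cdot|s)-\hat\pi(\cdot|s)\|_1\le5\ell=\tilde O\Big(\frac1\alpha\sqrt{\frac{\mathsf D+\log(1/\delta)}{N}}\Big).\tag{8}$$

*(b) For an arbitrary weight, $J(\pi^*_{\alpha,k})-J(\pi_{\hat w})\le2H\sqrt{\rho_m}$.*

*For fixed $m$, $\tilde O$ hides logarithms and the polynomial in $\kappa,B,B_\nu,H$ given by the explicit bounds. (Proof in Appendix C.)*

The $J$ in (7) is the ordinary, unregularized return, as in WfD. With the other parameters fixed, a sampling error of $\varepsilon$ now requires $\tilde O(1/\varepsilon)$ samples instead of $\tilde O(1/\varepsilon^4)$. For reverse KL, (7) is $\tilde O(\mathsf D/(\alpha^2N))$, which for fixed $m$ is polynomial in all parameters.

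### 3.4 Optimization of $k$

WfD regresses $k$ onto the current ratio and clips it at $k_{\max}$. When $k_{\max}\ge B$, the population version of that update is $k_{j+1}=w_j$. Each $w_j$ satisfies (1), which gives the following.

**Corollary 1.** *Under Assumptions 1 and 2 with $m\ge2$, bounds (7) and (8) hold for every data distribution $d^D$ and every initial weight $k_1$.*

The learner is not given $k_m$, and the error from estimating it is included in $\rho_m$. A single update therefore suffices, at the price of one more realizable pair.

## 4 Related Work

AlgaeDICE (Nachum et al., 2019) and OptiDICE (Lee et al., 2021) optimize visitation distributions under an $f$-divergence penalty. Zhan et al. (2022) proved the $N^{-1/4}$ sampling error from one realizable primal-dual pair, and WfD extended it to weights. To our knowledge, this is the best published rate for this quantity under such realizability. Rashidinejad et al. (2023) and Ozdaglar et al. (2023) reach $N^{-1/2}$ against the optimal policy using further model, completeness or gap conditions. With policy regularization and realizable values and ratios, Liu et al. (2026) obtain $N^{-1/2}$ for the regularized objective. Rates of $1/N$ are known for regularized objectives in other settings (Zhao et al., 2025; Hao et al., 2026; Liu, 2026). There the comparator maximizes the quantity being measured, whereas in (7) it does not.

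Several of our tools are borrowed. Testing Bellman residuals against normalized functions follows Zanette & Wainwright (2022), and van der Laan et al. (2026) use differences of candidates as test functions. The coercivity behind $Z_2$ is the on-policy argument of Tsitsiklis & Van Roy (1997). Lemma 4 uses the contraction of the flow map in $f$-divergence, which also underlies van der Laan & Kallus (2026). Variance-dependent conversions from Hellinger distance to return appear in Foster et al. (2024). Hidden random partitions are used for lower bounds by Foster et al. (2022) and Liu et al. (2026). Extrapolation has been used to reduce regularization bias (Bach, 2021) and to improve aligned language models (Zheng et al., 2024). Our contribution is to use it in visitation space to cancel first-order statistical error, and to identify when this fails.

## 5 Lower Bounds

The next theorem applies to every learner, including randomized learners that know $d^D$.

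**Theorem 3** (Optimality and necessity). *Let $f$ be $C^2$ on $(0,\infty)$ with $f''>0$. There is $c_f>0$ such that the following holds for $\alpha\le c_f$ and $N\ge\alpha^{-2}$. In each case below, every learner has sampling error at least the stated amount, with probability at least $1/8$, on some instance. The instances satisfy Assumption 1 with $m=1$, $\gamma=\frac12$, $B=2$, $B_\nu=1$, $|\mathcal V|=1$ and $d^D=d^{\pi_D}$.*

*(i) The error is at least $c_f\mathsf D/(\alpha N)$, with $k\equiv1$, $w^*\ge\frac12$ and $|\mathcal W|=2^{\mathsf D}$, for any integer $1\le\mathsf D\le\alpha^2N$.*

*(ii) The error is at least*
$$c_f\min\Big\{\frac1{\sqrt N},\ \frac1{\alpha\,\eta|f'(\eta)|\,N}\Big\},$$
*with $k\equiv1$, $w^*\ge\eta$ and $|\mathcal W|=2$. Here $\eta\in[0,\frac12]$ is any number with $\alpha|f'(\eta)|\le\frac14$ and $\eta|f'(\eta)|\le c_f$.*

*(iii) The error is at least $c_f/\sqrt N$, with $|\mathcal W|=2$, $w^*\ge k/2$, and a known weight $\frac14\le k\le\frac54$ that is not flow-consistent.*

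*(Proof in Appendix D.)*

By (i), the dependence of (7) on $N$, $\mathsf D$ and $\alpha$ at a fixed floor is optimal up to logarithms.

By (ii), for KL and relaxed $\chi^2$ the factor $1/\eta$ is optimal for large $N$, up to logarithms. Taking $\eta=e^{-1/(4\alpha)}$ shows that any $1/N$ bound for these two divergences has a constant exponential in $1/\alpha$. When $f'(0)$ is finite, taking $\eta=0$ shows that no rate faster than $N^{-1/2}$ is possible without a floor.

By (iii) and Theorem 2(b), the optimal rate for arbitrary weights is $\tilde\Theta(N^{-1/2})$.

## 6 Conclusion and Future Work

With a flow-consistent weight and a positive floor, the optimal sampling error of weighted $f$-divergence regularization is $\tilde\Theta(1/N)$. For the relaxed $\chi^2$-divergence, both conditions hold after one weight update.

The result is statistical: our estimator searches the function classes, and we make no claim about its running time. We have not optimized the powers of $H$, $B$ and $\kappa$, and the constant grows geometrically with the number of weight updates. An efficient implementation and a bound polynomial in $m$ are natural next steps.

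## References

Anonymous. Offline reinforcement learning via weighted f-divergence. Double-blind submission.

F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.

D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Y. Hao, G. Jiang, S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839, 2026.

J. Lee, W. Jeon, B. Lee, J. Pineau, K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with Q*-approximation and partial coverage. arXiv:2602.12107, 2026.

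A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.

A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861, 2023.

P. Rashidinejad, H. Zhu, K. Yang, S. Russell, J. Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. *ICLR*, 2023.

J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.

L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

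A. Zanette, M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*, 2022.

W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for f-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

C. Zheng, Z. Wang, H. Ji, M. Huang, N. Peng. Weak-to-strong extrapolation expedites alignment. arXiv:2404.16792, 2024.

## A Proof of Lemma 1

Integrating (3) from $1$ gives, for $x\in[\eta,B]$,
$$\kappa^{-1}|\log x|\le|f'(x)|\le\kappa|1-1/x|.\tag{9}$$

Equation (1) is affine in the ratio, so $w^{(t)}$ satisfies it. Since $tk\le w^*/2$ and $t\le1/2$, we have $w^*/2\le w^{(t)}\le3w^*/2$. Hence $w^{(t)}d^D$ is the visitation distribution of $\pi_{w^{(t)}}$. By (2) and (4),
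$$J(\pi_{w^{(t)}})-J(\pi^*_{\alpha,k})=t\,\mathbb E[(w^*-k)e]=t\alpha\Gamma.$$
By (9), $w^*|f'(w^*/k)|\le\kappa|w^*-k|$. Also, $f'(w^*/k)$ has the sign of $w^*-k$. Therefore $\mathbb E[w^*e^2]\le\kappa\alpha^2\Gamma$, and $w^{(t)}\le3w^*/2$ finishes the proof. ∎

## B Proof of Theorem 1

Below, $\lesssim$ hides absolute constants. For $x,y>0$ and $\iota(x,y)=(x-y)\log(x/y)$, the standard bounds on the logarithmic mean give
$$\iota(x,y)\ge\max\Big\{4(\sqrt x-\sqrt y)^2,\ \frac{2(x-y)^2}{x+y},\ \min(x,y)\log^2\frac xy\Big\}.\tag{10}$$

### B.1 Concentration

**Lemma 2.** *With probability at least $1-\delta$, every statistic $Z\in\{Z_1,Z_2,Z_3\}$ of every candidate and challenger satisfies*
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\epsilon(\hat{\mathbb E}Z^2)^{1/2}+b\epsilon^2,\qquad(\hat{\mathbb E}Z^2)^{1/2}\le\|Z\|+2b\epsilon.$$
*On the same event, both bounds hold for $Z_4=(w-k)_+$ with $b$ replaced by $B$.*

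*Proof.* We use Theorem 6 of Maurer & Pontil (2009). For $N\ge16$ and a class $\mathcal G$ of $[0,1]$-valued functions, with probability at least $1-\delta'$ every $g\in\mathcal G$ satisfies
$$\mathbb Eg-\hat{\mathbb E}g\le\sqrt{18V_N(g)L/N}+15L/(N-1).$$
Here $V_N$ is the unbiased sample variance and $L=\log(10\,\mathcal N_\infty(1/N,\mathcal G,2N)/\delta')$, where $\mathcal N_\infty$ is the largest sup-norm covering number on $2N$ points.

By (9), every candidate has $|\log(w/k)|\le3\kappa B_\nu/\alpha$. By induction, $|\log(w/k_1)|$ and $|\log(k/k_1)|$ are at most $3m\kappa B_\nu/\alpha$. Consider all triples in $(\mathcal W\cup\{k_1\})\times\mathcal W\times\mathcal V$ that satisfy these bounds and the two pointwise constraints on candidates. This family does not depend on the data.

On this family, each statistic is a function of at most ten evaluations of $w,w',\nu,\nu',\log(w/k_1)$ and $\log(k/k_1)$. Its Lipschitz constant is polynomial in $\kappa,B,B_\nu$, because (3) gives
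$$\frac{d}{dy}\,\alpha f'(e^y)\le\kappa(\alpha+3B_\nu)\le4\kappa B_\nu\tag{11}$$
on the interval of allowed values of $y=\log(w/k)$.

Taking logarithms and subtracting a fixed function do not increase pseudo-dimension. Sauer's lemma, applied to a grid of thresholds, therefore bounds the log covering numbers by $O(\mathsf D\log(Nm\kappa BB_\nu/\alpha))$.

Apply the cited inequality to $(b\pm Z)/(2b)$ and $1-Z^2/b^2$, and take a union bound. For large $c_0$, this gives the first claim and
$$\hat{\mathbb E}Z^2\le\|Z\|^2+b\epsilon(\hat{\mathbb E}Z^2)^{1/2}+b^2\epsilon^2.$$
Solving this quadratic inequality gives the second claim. ∎

### B.2 Perturbation of the weight

**Lemma 3.** *Let $(k,w)$ and $(k^*,w^*)$ satisfy the pointwise constraints on candidates. Put $g=f'(w/k)-f'(w^*/k^*)$, $\iota_w=\iota(w,w^*)$ and $\iota_k=\iota(k,k^*)$. Then, pointwise,*
$$(w-w^*)g\ge\frac{\iota_w}{2\kappa}-3\kappa B\iota_k,\qquad\min(w,w^*)\,\alpha^2g^2\le32\kappa^2B_\nu^2(\iota_w+B\iota_k).$$

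*Proof.* Let $\lambda=\log(w/w^*)$ and $\lambda'=\log(k/k^*)$. By (3), (11) and the mean value theorem, $g=c(\lambda-\lambda')$ with $1/\kappa\le c\le4\kappa B_\nu/\alpha$. The second claim follows from (10) and $\min(w,w^*)\le B\min(k,k^*)$.

If $|\lambda'|\le|\lambda|/2$, then $(w-w^*)g\ge\iota_w/(2\kappa)$, which proves the first claim. Otherwise,
$$|w-w^*|=\max(w,w^*)(1-e^{-|\lambda|})\le B\max(k,k^*)(1-e^{-2|\lambda'|})\le2B|k-k^*|,$$
so $\iota_w\le4B\iota_k$. It now suffices to show $(w-w^*)g\ge-\kappa\iota_k$.

Suppose the product is negative. By symmetry we may assume $w>w^*$, so $0<\lambda<\lambda'$. The bound $f''(x)\le\kappa/x^2$ gives
$$-g\le\kappa(k/w-k^*/w^*)\le\kappa(k-k^*)/w.$$
Multiplying by $w-w^*$ and using $(w-w^*)/w\le\lambda<\lambda'$ proves the claim. ∎

### B.3 Completing the proof

Work on the event of Lemma 2. By (1) and (4), all statistics $Z_1,Z_2,Z_3$ of the true triple have mean zero. By induction, the true triple is a candidate and passes in every round.

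Fix a passing triple $(k,w,\nu)$ in round $j$. Write $(k^*,w^*,\nu^*)=(k_j,w_j,\nu_j)$ and take $(w^*,\nu^*)$ as the challenger. Lemma 2 and (5) imply
$$|\mathbb EZ_i|\le2\epsilon\|Z_i\|+6b\epsilon^2.\tag{12}$$
With $v=\nu-\nu^*$ and $g$ as in Lemma 3, equation (4) gives
$$\mathbb E[\psi\mid s,a]=\gamma\,\mathbb E[v(s')\mid s,a]-v(s)-\alpha g.\tag{13}$$
Set $I=\mathcal I(w,w^*)$, $I'=\mathcal I(k,k^*)$, $Q=\sqrt{I+BI'}$ and $\underline w=\min(w,w^*)$. Define
$$X^2=\mathbb E[\underline w\,v(s)^2],\qquad Y^2=\mathbb E[w^*v(s)^2].$$

*Step 1: the multiplier.* Since $|v|\le2B_\nu$, (10) gives $Y\le X+B_\nu\sqrt I$. Applying (1) to $w^*$ and $v^2$ gives
$$(1-\gamma)\mathbb E[v(s_0)^2]+\gamma\,\mathbb E[w^*v(s')^2]=Y^2.\tag{14}$$
Multiply (13) by $\underline w\,v(s)$ and take expectations. By Cauchy–Schwarz, (14) and Lemma 3,
$$X^2\le\sqrt\gamma\,XY+6\kappa B_\nu QX+2B_\nu|\mathbb EZ_2|.$$
Since $|\psi|\le6B_\nu$, we have $\|Z_2\|\le3\sqrt B\,X$. Using (12) and $1-\sqrt\gamma\ge1/(2H)$, we obtain
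$$X^2/H\lesssim B_\nu(\kappa Q+\sqrt B\epsilon)X+BB_\nu^2\epsilon^2.$$
Consequently,
$$X+Y\lesssim HB_\nu(\kappa Q+\sqrt B\epsilon).\tag{15}$$

*Step 2: the noise in the other two tests.* By (10), $\|Z_1\|\le6B_\nu\sqrt{BI}$. For $Z_3$, use $w\le\sqrt B(\sqrt{w^*}+|\sqrt w-\sqrt{w^*}|)$ and (14) to get
$$\|Z_3\|\le Y+2\sqrt B\,(Y+B_\nu\sqrt I).$$
Then (12) and (15) give
$$|\mathbb EZ_1|+|\mathbb EZ_3|\lesssim HB_\nu\sqrt B\,\epsilon\,(\kappa Q+\sqrt B\epsilon).\tag{16}$$

*Step 3: the ratio.* By (13) and the flow equation for $w^*$,
$$\alpha\,\mathbb E[(w-w^*)g]=\mathbb EZ_3-\mathbb EZ_1.$$
Let $\varrho=\kappa^2HB_\nu\sqrt B\,\epsilon/\alpha$, which is at least $\sqrt B\epsilon$. Lemma 3 and (16) yield
$$Q^2\le7\kappa^2BI'+C\varrho(Q+\varrho)$$
for an absolute constant $C$. For large $c_1$, this implies $I\le Q^2\le14\kappa^2BI'+\rho_1$.

In round 1, $I'=0$. In round $j\ge2$, we have $k\in\mathcal C_{j-1}$, so $I'\le\rho_{j-1}$ by induction. Hence $I\le15\kappa^2B\rho_{j-1}=\rho_j$. ∎

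## C Proof of Theorem 2

For distributions $d,d'$, write $\mathsf h(d,d')^2=\sum(\sqrt d-\sqrt{d'})^2$. In any normed space, nonzero vectors satisfy
$$|x|\,\Big|\frac{x}{|x|}-\frac{y}{|y|}\Big|\le2|x-y|.\tag{17}$$

**Lemma 4.** *If $w>0$ is flow-consistent and $w'>0$, then $\mathsf h(d^{\pi_w},d^{\pi_{w'}})\le4H\|\sqrt w-\sqrt{w'}\|$.*

*Proof.* Let $d=d^{\pi_w}=w\,d^D$ and $d'=d^{\pi_{w'}}$, with state marginals $d_S$ and $d'_S$. At each state, apply (17) in $\ell_2$ to $\sqrt{w\,d^D}$ and $\sqrt{w'd^D}$. This gives $\mathsf h(d,d_S\pi_{w'})\le2\|\sqrt w-\sqrt{w'}\|$.

The flow equations, joint convexity of $\mathsf h^2$ and data processing give
$$\mathsf h(d_S\pi_{w'},d')=\mathsf h(d_S,d'_S)\le\sqrt\gamma\,\mathsf h(d,d').$$
Combine these by the triangle inequality and use $1-\sqrt\gamma\ge1/(2H)$. ∎

Work on the event of Lemma 2, on which Theorem 1 holds. Write $\rho=\rho_m$ and use the notation of Lemma 1. Then $\mathcal I(\hat w,w^*)\le\rho$ and $\mathcal I(\hat k,k)\le\rho$.

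**Part (b).** Two returns differ by at most the total variation distance between the visitation distributions, which is at most $\mathsf h$. Lemma 4 and (10) bound this by $2H\sqrt\rho$.

**Part (a).** By (9), $-\alpha\kappa/\eta\le e\le\alpha\kappa$. By (2), any two returns under consideration therefore differ by at most $2\alpha\kappa/\eta$. Both claims are then trivial if $\rho>1$, so assume $\rho\le1$.

*Step 1: the extrapolated estimate is accurate.* Let $t$ be as in (6). Lemma 1 is deterministic, so it applies to this random $t$. Since $\hat w\ge\eta\hat k$,
$$\tilde w+w^{(t)}\ge\tfrac12(\hat w+w^*)\ge\tfrac\eta2(\hat k+k),$$
and $\tilde w\ge\hat w/2>0$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and (10),
$$\big\|\sqrt{\tilde w}-\sqrt{w^{(t)}}\big\|^2\le9\,\mathbb E\frac{(\hat w-w^*)^2}{\hat w+w^*}+\eta\,\mathbb E\frac{(\hat k-k)^2}{\hat k+k}\le5\rho.$$
Let $d=w^{(t)}d^D$, $\hat d=d^{\hat\pi}$ and $h=\mathsf h(d,\hat d)$. Lemma 4 gives $h^2\le80H^2\rho$.

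*Step 2: expansion of the return.* We have
$$d-\hat d=2\sqrt d\,\big(\sqrt d-\sqrt{\hat d}\big)-\big(\sqrt d-\sqrt{\hat d}\big)^2.$$
Multiply by $e$ and sum. By (2), Cauchy–Schwarz and Lemma 1,
$$J(\pi^*_{\alpha,k})-J(\hat\pi)\le\alpha\Big(h\sqrt{6\kappa\Gamma}-t\Gamma\Big)+\frac{\alpha\kappa h^2}{\eta}.\tag{18}$$

*Step 3: the step size.* Let $\tau=\mathbb E(w^*-k)_+$ and $\hat\tau=\hat{\mathbb E}(\hat w-\hat k)_+$. Both $w^*$ and $k$ have mean one, so $\tau$ is a total variation distance. By (9) and Pinsker's inequality,
$$\Gamma\ge\mathcal I(w^*,k)/\kappa\ge4\tau^2/\kappa.\tag{19}$$
By Cauchy–Schwarz and (10), both $\mathbb E|\hat w-w^*|$ and $\mathbb E|\hat k-k|$ are at most $\frac{\sqrt\rho}{2}\big(2+\frac{\sqrt\rho}2\big)\le\frac54\sqrt\rho$. In particular, $Z_4=(\hat w-\hat k)_+$ has $\|Z_4\|^2\le B\,\mathbb E\hat w\le\frac94B$.

Since $B\epsilon^2\le\rho/100$, Lemma 2 gives $|\hat\tau-\mathbb EZ_4|\le\frac32\sqrt B\epsilon+3B\epsilon^2\le\frac12\sqrt\rho$. Hence
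$$|\hat\tau-\tau|\le3\sqrt\rho\le\ell.\tag{20}$$

*Step 4: cancellation.* If $t=\eta/2$, maximizing over $\Gamma\ge0$ bounds the parenthesis in (18) by $3\kappa h^2/\eta$.

Otherwise $t=\ell/\hat\tau<1/2$, so $\hat\tau>2\ell$. Then (20) gives $t\tau\ge\ell/2$. By (19),
$$t\Gamma\ge\ell\sqrt{\Gamma/\kappa}=22H\sqrt{\kappa\rho\Gamma}\ge h\sqrt{6\kappa\Gamma},$$
because $22^2\ge6\cdot80$. The parenthesis in (18) is then nonpositive.

In both cases the sampling error is at most $4\alpha\kappa h^2/\eta$, which proves (7).

*Step 5: distance between the policies.* By Step 3, $t\hat\tau\le\ell$ and $t\le1/2$,
$$\mathbb E|\tilde w-w^*|\le\tfrac54\sqrt\rho+t\big(2\tau+\tfrac52\sqrt\rho\big)\le2\ell+\tfrac{11}2\sqrt\rho.$$
By (17) in $\ell_1$, the left side of (8) is at most twice this, hence at most $5\ell$. ∎

## D Proof of Theorem 3

Constants in this section depend only on $f$. All instances follow one recipe. We specify dynamics with $\gamma=\frac12$, a uniform behavior policy, a weight $k$ and a flow-consistent ratio $w$. Rewards are Bernoulli with mean $\frac12+e$, where $e=\alpha f'(w/k)$. For small $c_f$, the hypotheses ensure $|e|\le\frac14$.

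The constant $\nu\equiv1$ has $e_\nu=e$, so $(w,\nu)$ is a saddle point. By strict convexity, $w^*=w$. We take $\mathcal V=\{1\}$. Two Bernoulli laws with means $x,y\in[\frac14,\frac34]$ have KL divergence at most $\frac{16}3(x-y)^2$. At states where no choice is described, all actions are equivalent.

### D.1 Part (i)

Take initial states $x_1,\dots,x_{\mathsf D}$, each of probability $p=c/(\alpha^2N)$, and put the remaining mass on an absorbing state $o$. Each $x_i$ has actions $\pm1$, both leading to $o$. For $\theta\in\{\pm1\}^{\mathsf D}$, set $w_\theta(x_i,a)=1+\theta_ia/2$ and $w_\theta(o)=1$. Let $\mathcal W=\{w_\theta\}$ and $k\equiv1$. The sampling error equals
$$\tfrac12\,p\mathsf D\alpha\big(f'(\tfrac32)-f'(\tfrac12)\big)\,G,\qquad G=\frac1{\mathsf D}\sum_i\Big(\frac34-\hat\pi(\theta_i|x_i)\Big).$$

Flipping one coordinate changes the data law by $O(Np\alpha^2)$ in KL divergence, hence by at most $\frac14$ in total variation when $c$ is small. For uniform $\theta$, the mean of $\hat\pi(\theta_i|x_i)$ is therefore at most $\frac58$. Thus $G$ has mean at least $\frac18$. Since $G\le\frac34$, we get $\Pr(G\ge\frac1{32})\ge\frac18$, and this holds for some fixed $\theta$. ∎

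### D.2 Parts (ii) and (iii)

**Construction.** Fix $\eta\in[0,\frac12]$, $q\in\{\frac12,1\}$, $p\in(0,1]$ and a small $\beta\in(0,\frac14]$. There is a root $x$, three absorbing states $o,s_+,s_-$, and a pool $U$ of $2M$ states split into equal halves $U_+,U_-$. The process starts at $x$ with probability $p$ and otherwise at $o$. Only the root offers a choice, among actions $+,-,0$.

An instance is indexed by the split and by $\theta,\zeta\in\{\pm1\}$. Define
$$w_\theta(x,\pm)=\tfrac{3-\eta}2\pm\theta\beta,\qquad w_\theta(x,0)=\eta,$$
$$\sigma_\theta(\pm)=\pm\tfrac32(1-\eta)-\theta\beta,\qquad\sigma_\theta(0)=2\theta\beta.$$
Let $q_\pm=1$ and $q_0=q$. Action $a$ moves to a uniform state of $U_\pm$ with probability $q_a/2\pm\zeta\sigma_\theta(a)/8$, and to $s_-$ with probability $1-q_a$. States in $U_\pm$ move to $s_\pm$.

Direct calculation gives
$$\sum_a\sigma_\theta(a)=\sum_aw_\theta(x,a)\sigma_\theta(a)=0.$$
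So both the behavior policy and $\pi_\theta=w_\theta(x,\cdot)/3$ visit the pool uniformly. Extend $w_\theta$ to all states as $d^{\pi_\theta}/d^D$.

- If $q=1$, then $w_\theta=1$ away from the root.
- If $q=\frac12$, then $w_\theta$ equals $1$ at $o$, $(6-\eta)/5$ on $U\cup\{s_+\}$, and $(2+\eta)/3$ at $s_-$.

Thus $d^D$ and $\mathcal W=\{w_{+1},w_{-1}\}$ are common to all instances. The weight will also be common to all instances and constant on $U$.

**The sampling error.** Describe a policy by $z=\pi(0|x)$ and $y=\pi(+|x)-\pi(-|x)$. For $\pi_\theta$ these equal $z^*=\eta/3$ and $y_\theta=2\theta\beta/3$. Put
$$S_\theta=\sum_a\pi(a|x)\sigma_\theta(a)=\tfrac32(1-\eta)y-\theta\beta(1-3z)=\tfrac32(1-\eta)(y-y_\theta)+3\theta\beta(z-z^*).$$
Summing $e$ against the visitation distributions gives
$$\frac{J(\pi_\theta)-J(\pi)}p=A_0(z-z^*)-\theta A_1(y-y_\theta)-\zeta A_2S_\theta,\tag{21}$$
where
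$$A_0=\frac{e(x,+)+e(x,-)}4-\frac{e(x,0)}2+(1-q)\,\frac{2e(U)+e(s_+)-3e(s_-)}8,$$
$$A_1=\frac{|e(x,+)-e(x,-)|}4,\qquad A_2=\frac{e(s_+)-e(s_-)}{32}.$$

Let $c_*=f'(1.1)/1024$. We will choose parameters so that
$$A_0\ge c_*\alpha\beta,\qquad A_0z^*\le c_*\alpha\beta,\qquad A_1=O(\alpha\beta),\qquad A_2\ge32c_*\alpha.\tag{22}$$
The formula for $S_\theta$ gives $|y-y_\theta|\le\frac43|S_\theta|+4\beta|z-z^*|$. So for small $\beta$, whenever $\zeta S_\theta\le0$, the right side of (21) is at least
$$16c_*\alpha|S_\theta|+A_0(z-z^*)-\tfrac12A_0|z-z^*|.\tag{23}$$

Call a policy *$\theta$-bad* if $z\ge\frac14$ or $|S_\theta|\ge\beta/4$. In the first case, (23) is at least $A_0/24$, since $z^*\le\frac16$. In the second, it is at least $4c_*\alpha\beta-\frac32A_0z^*$. Hence a $\theta$-bad policy with $\zeta S_\theta\le0$ has sampling error at least $c_*p\alpha\beta/24$. Since $S_{-1}-S_{+1}=2\beta(1-3z)$, every policy is $\theta$-bad for at least one $\theta$.

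**Indistinguishability.** Draw the split through a uniformly random bijection $\{\pm\}\times[M]\to U$. The data mention at most $N$ pool states. Each mention can be generated by drawing its sign and then an independent uniform slot in $[M]$.

Except with probability at most $N^2/M$, the slots are distinct. In that case the observed pool states form a uniformly random sequence of distinct elements, independent of the signs and of the rest of the data. The data law is therefore within $O(N^2/M)$, in total variation, of a law $P_\theta$ in which each pool state is replaced by an independent uniform element of $U$.

Under $P_\theta$, action $a$ enters the pool with probability $q_a$, and pool transitions go to $s_+$ or $s_-$ with equal probability. So $P_\theta$ does not depend on $\zeta$, and it depends on $\theta$ only through the root rewards. Hence $\mathrm{KL}(P_{+1}\|P_{-1})=O(Np\alpha^2\beta^2)$.

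Choose $p=c^2/(N\alpha^2\beta^2)$, with $c$ small enough that the total variation distance between $P_{+1}$ and $P_{-1}$ is at most $\frac14$. For some $\theta$, the output is then $\theta$-bad with $P_\theta$-probability at least $\frac38$. For some $\zeta$, it is $\theta$-bad and has $\zeta S_\theta\le0$ with probability at least $\frac3{16}$. For large $M$, some fixed split therefore gives sampling error
$$\Omega(p\alpha\beta)=\Omega\big(1/(N\alpha\beta)\big)\tag{24}$$
with probability at least $\frac18$.

**Parameters for (ii).** Take $k\equiv1$ and $q=\frac12$. Then $e(x,\pm)>0$, $e(U)=e(s_+)\ge\alpha f'(1.1)$ and $e(s_-)<0$. Since $|f'(\eta)|\ge|f'(\frac12)|$, there is a constant $C$ with
$$\tfrac12\alpha|f'(\eta)|\le A_0\le C\alpha|f'(\eta)|.$$
Set
$$\beta=\max\Big\{\frac{C\eta|f'(\eta)|}{3c_*},\ \frac{c}{\alpha\sqrt N}\Big\}.$$
Then $p\le1$. For small $c_f$ and $c$, the number $\beta$ is as small as required and (22) holds. Equation (24) gives (ii).

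**Parameters for (iii).** Take $\eta=\frac12$, $q=1$ and $\beta=c/(\alpha\sqrt N)$, so $p=1$. Set $k(x,\pm)=\frac54$ and $k(s_+)=\frac12$, and let $k=1$ at the other non-root states. Then $A_2=\alpha f'(2)/32$ and $e(x,\pm)=O(\alpha\beta)$, and the sum $e(x,+)+e(x,-)$ does not depend on $\theta$.

Choose $k(x,0)$ so that $A_0=c_*\alpha\beta$. This prescribes a value of size $O(\beta)$ for $f'(1/(2k(x,0)))$. For small $c$, it has a solution with $k(x,0)\in[\frac14,1]$.

Now $\frac12\le w_\theta/k\le2$, the weight violates the flow equation at $s_+$, and (22) holds. Equation (24) gives (iii). ∎
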